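# Higher Order Correlation Coefficients without Moments

Claude

*Autonomous unpublished manuscript*

**Summary :** Polynomial correlation coefficients describe the dependence of a real pair $(X,Y)$ when the margins have all their moments and the polynomials are dense in $L^2$. We show that the empirical coefficients need neither hypothesis, errors being measured in the empirical norm. For every law, the empirical orthogonal polynomials are asymptotically complete when their order is large compared with the Hirsch index of the sample. This is also necessary for regular heavy tails, that is, two comparable tails satisfying Krein's condition and a monotonicity condition. If these tails are asymptotically symmetric, the limit at the critical order is a space of band-limited functions, whose bandwidth we compute. For regular heavy tails, we find all the orders at which the sum of the squared coefficients separates independence from dependence. For two-sided power densities with tail indices $\alpha$ and $\beta$, such orders exist if and only if $\alpha\beta>1$.

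**Key Words :** Correlation coefficients, empirical orthogonal polynomials, heavy tails, Krein's condition, canonical analysis, Hilbertian test.

## 1 Introduction

The higher order correlation coefficients are $\rho_{i,j}=\mathbb E\{P_i(X)Q_j(Y)\}$, where $P_i$ and $Q_j$ are the orthonormal polynomials of the margins (cf [15], [4], [5]). Blacher estimates them by orthonormalizing in the empirical laws. He deduces estimators of the regression, of the dependence density and of the canonical correlations, as well as an independence test.

This theory requires all the moments. To capture every dependence, it also assumes that the polynomials are bases. The first requirement excludes the Student, stable and Pareto laws, and the second excludes the lognormal law (cf [11]). Yet the empirical coefficients can always be computed. In this paper we determine what they measure when their order grows with the sample size.

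**Notations 1.1** *Let $(X_\ell,Y_\ell)$ be I.I.D. copies of $(X,Y)\in\mathbb R^2$, with margins $\mu,\mu'$ and empirical margins $\mu_n,\mu'_n$. Let $P_i^n,Q_j^n$ be the orthonormal polynomials of $\mu_n,\mu_n'$, set to 0 when there are too few distinct observations. Put*
$$\hat\rho^n_{i,j}=\frac1n\sum_{\ell=1}^nP_i^n(X_\ell)Q_j^n(Y_\ell).$$

*On $\mathbb C^n$ we use the norm $\|v\|_n^2=n^{-1}\sum|v_\ell|^2$, and we identify a function $g$ with the vector $(g(X_\ell))$. The orders $h=h_n\ge1$ and $k=k_n\ge1$ are deterministic unless otherwise stated. Let $\Pi_n$ be the orthogonal projection onto the polynomials in $X$ of degree at most $h$. Define $\Pi'_n$ in the same way from $Y$ and $k$.*

*Let $\Pi_H$ be the projection onto a closed subspace $H$ of $L^2(\mu)$. We write $\Pi_n\to\Pi_H$ if $\|\Pi_ng-\Pi_Hg\|_n\to0$ in probability for every $g\in L^2(\mu)$. When this holds with $H=L^2(\mu)$, we call the orders $h_n$ complete.*

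We use the empirical norm because a polynomial need not belong to $L^2(\mu)$.

**Notations 1.2** *We set*
$$N_n=\min\{R\ge1: nP(|X|>R)\le R\},\qquad \hat N_n=\min\{R\ge1:\#\{\ell\le n:|X_\ell|>R\}\le R\},$$
*and we define $N'_n$ from $Y$. For $\tau>0$, $H_\tau$ is the closed subspace of $L^2(\mu)$ spanned by the functions $e^{itx}$, $|t|\le\tau$.*

Up to rounding, $\hat N_n$ is the Hirsch index of the sample (cf [12]). For every law, $N_n=o(n)$ and $\hat N_n=o(n)$ a.s. If $\mathbb E|X|^s<\infty$, then $N_n=o(n^{1/(1+s)})$.

We first prove that, **for every law, the orders are complete as soon as $h_n/N_n\to\infty$** (theorem 3.1). When the polynomials are dense in $L^2(\mu)$, any $h_n\to\infty$ is complete. So a converse needs heavy tails.

**Hypotheses 1.1** *We say that $\mu$ has regular heavy tails if there are $x_0\ge1$, $\gamma>0$ and a function $w>0$ on $[x_0,\infty)$ such that*

1. *on $|x|\ge x_0$, $\mu$ has a density whose ratio to $w(|x|)$ stays between two positive constants;*
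2. *$x^{1+\gamma}w(x)$ is nonincreasing;*
3. *$\int_{x_0}^\infty x^{-2}\log(1/w(x))\,dx<\infty$ (Krein's condition).*

*The tails are balanced if the ratio in 1 tends to 1 as $|x|\to\infty$. We set*
$$T_n(h)=\sup_{R\ge x_0}\frac1R\Big[h-2n\int_R^\infty\sqrt{1-R^2/x^2}\;w(x)\,dx\Big].$$

Our main result is theorem 4.1. For regular heavy tails, **the condition $h_n/N_n\to\infty$ is necessary and sufficient for completeness**. If the tails are also balanced, then
$$T_n(h_n)\to\tau\in(0,\infty)\quad\Longrightarrow\quad\Pi_n\to\Pi_{H_\tau}.$$
Thus, at the critical order, a polynomial fit becomes a fit by trigonometric functions of bounded frequency. For example, let $X$ be standard Cauchy and $t>\tau$. The least squares polynomial of degree $h_n\sim\sqrt{2\tau n}$ fitted to $\cos(tX)$ converges to $e^{-(t-\tau)}\cos(\tau X)$. Theorem 4.2 gives the version for positive variables.

We then return to dependence. For arbitrary margins, complete orders with $hk=o(n)$ estimate the dependence density and all the canonical correlations, provided that this density is bounded above and away from 0 (theorem 5.2). For regular heavy tails, the sum of the $(\hat\rho^n_{i,j})^2$ separates independence from dependence if and only if
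$$h_n/N_n\to\infty,\qquad k_n/N'_n\to\infty,\qquad h_nk_n/n\to0$$
(theorem 6.1).

The usual theories of series estimation and of empirical orthogonal polynomials compare the empirical Gram matrix with its expectation (cf [3], [8], [16]). Here that expectation may not exist. We use instead the constrained equilibrium of discrete orthogonal polynomials, due to Rakhmanov [18] and developed in [9] and [14]. The superposition of equilibrium measures in lemmas 2.1 and 4.1 follows [6] and [2].

That method describes polynomials at the scale of the extreme observations, up to factors $e^{o(h)}$. We need bounds up to a constant at the scale of ordinary observations, and these are lemmas 3.1 and 4.2. The spaces $H_\tau$ are those of Krein and of Levinson and McKean (cf [17], [10]). As far as we know, neither the critical order nor the appearance of these spaces as limits of empirical polynomials has been obtained before.

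## 2 Elementary properties

In this section $\mu$ has regular heavy tails. Throughout, $c$ and $C$ denote positive constants which do not depend on $n$.

**Notations 2.1** *Let $\omega_b$ be the arcsine law on $[-b,b]$. For $b\ge x_0$, put*
$$\Psi(b)=2\int_b^\infty\frac{x\,w(x)}{\sqrt{x^2-b^2}}\,dx=2\int_1^\infty\frac{bv\,w(bv)}{\sqrt{v^2-1}}\,dv .$$
*For $0<s\le n\Psi(x_0)$, put $b_n(s)=\Psi^{-1}(s/n)$.*

The second integral shows that $\Psi$ is finite and continuous, and that $b^\gamma\Psi(b)$ is nonincreasing. So $b_n$ is well defined and decreasing, and on its domain
$$b_n(\lambda s)\ge\lambda^{-1/\gamma}b_n(s)\qquad(\lambda\ge1).\tag{2.1}$$

**Lemma 2.1**

*(i) On $|x|>x_0$, we have $n\,w(|x|)dx=\int_0^{n\Psi(x_0)}\omega_{b_n(s)}(dx)\,ds$.*

*(ii) For $h\le n\Psi(x_0)$, $T_n(h)=\int_0^hds/b_n(s)$, and the supremum is attained at $R=b_n(h)$.*

*(iii) Suppose $T_n(h_n)\to\tau\in(0,\infty)$, and put $R=b_n(h_n)$. Then $h=o(n)$, $R\to\infty$, $cR\le h\le CR$, $\log n=o(R)$, and*
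$$n\,w(x)\ge c(R/x)^{1+\gamma}\qquad(x_0\le x\le R).\tag{2.2}$$

*(iv) If $h_n=O(N_n)$, then $T_n(h_n)$ is bounded.*

**Proof** For $x>x_0$, integration by parts and Fubini's theorem give
$$\int_x^\infty\frac2\pi\arccos\frac xb\,(-d\Psi(b))=\frac4\pi\int_x^\infty w(t)\int_x^t\frac{xt\,db}{b\sqrt{(b^2-x^2)(t^2-b^2)}}\,dt=2\int_x^\infty w(t)\,dt,$$
because the inner integral equals $\pi/2$. This is (i).

Next, $\int\sqrt{(1-R^2/x^2)_+}\,\omega_b(dx)=(1-R/b)_+$. So the expression maximized in $T_n(h)$ equals
$$\frac hR-\int_0^{n\Psi(x_0)}\Big(\frac1R-\frac1{b_n(s)}\Big)_+ds\le\int_0^h\frac{ds}{b_n(s)},$$
with equality at $R=b_n(h)$. This is (ii).

For small fixed $\epsilon$, $T_n(\epsilon n)$ is a positive multiple of $n$. In (iii) we therefore have $h=o(n)$ and $R\to\infty$. By (2.1),
$$\frac{\gamma}{1+\gamma}\,\frac hR\le T_n(h)\le\frac hR .$$
Moreover $2Rw(2R)\le\Psi(R)=h/n\le CRw(R)$. The second inequality gives (2.2). The first gives $\log n=o(R)$, because Krein's condition and monotonicity imply $\log(1/w(x))=o(x)$.

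Finally, for large $n$, $n\Psi(N_n)\ge c\,nP(|X|>N_n)=cN_n$. So $b_n(cN_n)\ge N_n$, and (iv) follows from (2.1) and $T_n(h)\le h/b_n(h)$. ■

We shall use the classical multiplier lemma (cf [13], ch. X). If $\theta\ge0$ is nondecreasing and $\int_1^\infty x^{-2}\theta(x)dx<\infty$, then for every $\epsilon>0$ some probability on $[-\epsilon,\epsilon]$ has a characteristic function which is $O(e^{-\theta(|x|)})$. Thus, for $0<\epsilon\le1$, there are entire functions $m_\epsilon$ with
$$|m_\epsilon(z)|\le e^{\epsilon|\mathrm{Im}\,z|},\qquad|m_\epsilon(x)|\le C_\epsilon e^{-\sqrt{|x|}}\,w(|x|+x_0)\quad(x\in\mathbb R),\tag{2.3}$$
such that $m_\epsilon(0)=1$ and $m_\epsilon\to1$ pointwise as $\epsilon\to0$.

**Notations 2.2** *Let $\sigma>0$. An entire function $\varphi$ is of class $\sigma$ if $(1+|z|)|\varphi(z)m_\epsilon(z)|e^{-(\sigma+\epsilon)|\mathrm{Im}\,z|}$ is bounded for each $\epsilon\in(0,1]$.*

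*The cells are the intervals $[jd,(j+1)d)$, $j\in\mathbb Z$, where $d=e^{-\sigma-1}/2$. A cell is central if it meets $[-x_0,x_0]$. We denote by $A$ the monic polynomial whose zeros are the midpoints of the central cells.*

The next lemma is essentially classical (cf [17]). We give a proof because we shall adapt it to the sample.

**Lemma 2.2** *Let $\sigma,\tau>0$.*

*(i) Every element of the closure of $H_\sigma$ in $L^1(\mu)$ is a.e. equal to a function of class $\sigma$. In particular, some bounded real $u\ne0$ is orthogonal to $H_\sigma$.*

*(ii) If $\varphi\in L^2(\mu)$ is of class $\sigma$ for every $\sigma>\tau$, then $\varphi\in H_\tau$. In particular, $\bigcap_{\sigma>\tau}H_\sigma=H_\tau$.*

**Proof** (i) Let $\varphi$ be a trigonometric sum with frequencies in $[-\sigma,\sigma]$ and $\int|\varphi|d\mu\le1$. Put $G=\varphi m_\epsilon A$ and $M=\sup_{\mathbb R}|G|<\infty$. By the Phragmén–Lindelöf principle, $|G(z)|\le Me^{(\sigma+\epsilon)|\mathrm{Im}\,z|}$. Hence $|G'|\le Me^{\sigma+1}$ on $\mathbb R$.

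Each central cell contains a zero of $G$. Each other cell $J$ contains a point $x$ with $|\varphi(x)|\le1/\mu(J)\le C/w(|x|+1)$. By (2.3), $|G(x)|\le C_1$ at this point, where $C_1$ does not depend on $\varphi$ or $J$. Therefore $M\le C_1+M/2$.

Convergence of such sums in $L^1(\mu)$ thus implies locally uniform convergence to a function of class $\sigma$. The zeros of $m_\epsilon A$ are handled by the maximum principle. The indicator of $\{|x|>2x_0\}$ is not a.e. equal to an entire function, so the Hahn–Banach theorem provides $u$.

(ii) For $1/2\le\lambda<1$, the functions $\varphi(\lambda x)$ are bounded in $L^2(\mu)$, since $w(|x|)\le w(\lambda|x|)$ for $|x|\ge2x_0$. For small $\epsilon$, $(\varphi m_\epsilon)(\lambda x)$ belongs to $L^2(dx)$ and has exponential type at most $\tau$. It lies in $H_\tau$ by the Paley–Wiener theorem. Dominated convergence gives $\varphi(\lambda x)\in H_\tau$. As $\lambda\to1$, these functions tend to $\varphi$ pointwise, hence weakly. ■

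## 3 Completeness for an arbitrary law

Here $\mu$ is arbitrary. The following inequality holds for every sample. It says that an observation $x$ outside $[-R,R]$ costs at most $\sqrt{1-R^2/x^2}$ degrees.

**Lemma 3.1** *Let $r\in\mathbb C^n$ satisfy $\|r\|_n\le1$ and $\Pi_nr=0$. Put $F(z)=n^{-1}\sum_\ell r_\ell/(X_\ell-z)$. There is an absolute constant $C$ such that, for $R\ge1$ and $y\ge1$,*
$$|F(\pm iy)|\le C\exp\Big\{-\operatorname{arsinh}(y/R)\Big[h-\sum_{|X_\ell|>R}\sqrt{1-R^2/X_\ell^2}\Big]\Big\}.$$

**Proof** Write $z=R(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. Since $r$ is orthogonal to the polynomials of degree at most $h$, $F$ has a zero of order at least $h$ at $\zeta=0$. Its poles in the disc are simple. They lie among the points $\operatorname{sign}(X_\ell)e^{-v_\ell}$, where $\cosh v_\ell=|X_\ell|/R>1$.

The points $z=\pm iy$ correspond to $\zeta=\mp ie^{-v}$, with $v=\operatorname{arsinh}(y/R)$. The Poisson–Jensen formula gives
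$$\log|F(\pm iy)|\le\int_{-R}^R\log^+|F(x)|\,\kappa(x)\,dx-hv+\frac12\sum_{|X_\ell|>R}\log\frac{\cosh(v_\ell+v)}{\cosh(v_\ell-v)},$$
where
$$\kappa(x)=\frac{y\sqrt{R^2+y^2}}{\pi(x^2+y^2)\sqrt{R^2-x^2}}\le1+(R-|x|)^{-1/2}.$$
By the convexity of artanh on $[0,1)$,
$$\frac12\log\frac{\cosh(v_\ell+v)}{\cosh(v_\ell-v)}=\operatorname{artanh}(\tanh v\tanh v_\ell)\le v\tanh v_\ell=v\sqrt{1-R^2/X_\ell^2}.$$

It remains to bound the integral. For $a_\ell\ge0$, Boole's identity states that $\{x:|\sum a_\ell/(X_\ell-x)|>\lambda\}$ has length $2\sum a_\ell/\lambda$. Splitting $r$ into four nonnegative parts, we see that $\{|F|>\lambda\}$ has length at most $C/\lambda$. For $\lambda\ge1$ its $\kappa$-measure is then at most $C\lambda^{-1/2}$. So the integral is bounded by an absolute constant. ■

**Proposition 3.1** *Let $h_n$ and $R_n\ge1$ be possibly random, and put*
$$t_n=\frac1{R_n}\Big[h_n-\sum_{|X_\ell|>R_n}\sqrt{1-R_n^2/X_\ell^2}\Big].$$
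*If $t_n\to\infty$, then $\|g-\Pi_ng\|_n\to0$ for every $g\in L^2(\mu)$. If $R_n\to\infty$ and $t_n\to\tau>0$, the same holds for every $g\in H_\tau$. The convergences may be taken all almost sure, or all in probability.*

**Proof** By passing to subsequences, it suffices to treat the almost sure case. Fix a realization for which the hypotheses hold and $\mu_n\to\mu$ weakly. When $t_n\to\infty$, let $\tau$ be arbitrary.

Take $g(x)=e^{isx}$ with $|s|\le\tau$, and put $r_n=g-\Pi_ng$. The complex measures $r_n\mu_n$ are bounded and tight, by the Cauchy–Schwarz inequality. Let $\nu$ be a weak limit point, and put $\hat\nu(t)=\int e^{-itx}\nu(dx)$. Lemma 3.1 gives, for $y\ge1$,
$$\Big|\int_0^\infty e^{-yt}\hat\nu(t)\,dt\Big|=\Big|\int\frac{\nu(dx)}{x-iy}\Big|\le Ce^{-\tau y}.$$
So the function $y\mapsto\int_0^\tau e^{y(\tau-t)}\hat\nu(t)dt$, which is entire of exponential type, is bounded on the real and imaginary axes. By the Phragmén–Lindelöf principle it is constant, and it tends to 0 at $-\infty$. Hence $\hat\nu=0$ on $[0,\tau]$. The points $-iy$ give the same result on $[-\tau,0]$.

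Therefore $\|r_n\|_n^2=\int r_n\bar g\,d\mu_n\to0$. We pass to the closed span of these exponentials by the law of large numbers, because $I-\Pi_n$ is a contraction. ■

**Theorem 3.1** *Let $\mu$ be any law on $\mathbb R$. If $h_n/N_n\to\infty$, the orders $h_n$ are complete. If $h_n$ is random and $h_n/\hat N_n\to\infty$ a.s., then $\|g-\Pi_ng\|_n\to0$ a.s. for every $g\in L^2(\mu)$.*

**Proof** Take $R_n=N_n$. The expected number of $|X_\ell|>R_n$ is at most $N_n$, so $t_n\to\infty$ in probability. In the second case take $R_n=\hat N_n$, which gives $t_n\ge h_n/\hat N_n-1$. ■

For example, the rule $h_n=\lceil(n\hat N_n)^{1/2}\rceil$ is complete and is a.s. $o(n)$, whatever the law.

## 4 The critical order

**Theorem 4.1** *Suppose that $\mu$ has regular heavy tails.*

*(a) The orders $h_n$ are complete if and only if $h_n/N_n\to\infty$.*

*(b) If the tails are balanced and $T_n(h_n)\to\tau\in(0,\infty)$, then $\Pi_n\to\Pi_{H_\tau}$.*

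For the proof, call a polynomial $p$ *normalized* if $\deg p\le h$ and $\|p\|_n\le1$. We bound these polynomials first at the scale $R$, and then at the scale 1. In the two lemmas, $\mu$ has regular heavy tails and **its density is at least $w(|x|)$ for $|x|\ge x_0$**.

**Lemma 4.1** *Suppose $T_n(h_n)\to\tau\in(0,\infty)$, and put $R=b_n(h_n)$. For every $a>0$ there is $\delta_0\in(0,1)$ with the following property. For every $\eta>0$, with probability tending to 1, all normalized polynomials satisfy*
$$\log|p(z)|\le(\tau+a)|\mathrm{Im}\,z|+\eta R\qquad(|z|\le\delta_0R).$$

**Proof** Put $\beta_n(s)=b_n(sh)/R$. By (2.1), it lies between 1 and $s^{-1/\gamma}$ for $0<s\le2$. Also $T_n(h)=(h/R)\int_0^1ds/\beta_n(s)$. So we can fix $\epsilon<1/2$ and $\delta_0$ so small that, for large $n$,
$$\frac hR\int_\epsilon^{1+2\epsilon}\frac{ds}{\sqrt{\beta_n(s)^2-\delta_0^2}}\le\tau+a.$$
Set
$$\nu_n=\int_\epsilon^{1+2\epsilon}\omega_{\beta_n(s)}\,ds,\qquad U_n(z)=\int\log|z-t|\,\nu_n(dt).$$
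The measures $\nu_n$ have mass $1+\epsilon$ and uniformly bounded supports.

The logarithmic potential of $\omega_b$ takes its minimum value on all of $[-b,b]$. Elsewhere its gradient has modulus $|z^2-b^2|^{-1/2}$. Hence
$$h\,[U_n(z)-\min U_n]\le(\tau+a)R\,|\mathrm{Im}\,z|\qquad(|z|\le\delta_0).\tag{4.1}$$
Write $\log|z|=L_r(z)-E_r(z)$, where $L_r(z)=\log\max(|z|,r)$. Since $\nu_n(J)\le C|J|^{1/2}$ for every interval $J$,
$$0\le\int E_r(z-t)\,\nu_n(dt)\le C\sqrt r\qquad(z\in\mathbb C).\tag{4.2}$$

We now extract interpolation nodes from the sample. By lemma 2.1 (i), $n$ times the law of $X/R$ dominates $h\nu_n$ outside $[-x_0/R,x_0/R]$. Thin the points $X_\ell/R$ independently, so that the retained set $\Lambda_0$ has mean measure $h\nu_n$ there and no point elsewhere. The omitted $\nu_n$-mass is $O(1/R)$.

Then $\#\Lambda_0/h\to1+\epsilon$ in probability. For fixed $r$,
$$\frac1h\sum_{\lambda\in\Lambda_0}L_r(z-\lambda)-\int L_r(z-t)\,\nu_n(dt)\to0$$
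in probability, uniformly on compact sets. Indeed, the variance is $O(1/h)$ and $L_r$ is Lipschitz. This remains true for a sequence $r=r_n$ tending to 0 slowly enough, which we choose with $\log(1/r)=o(h)$.

Delete every $\lambda$ for which $h^{-1}\sum_{\lambda'\ne\lambda}E_r(\lambda-\lambda')>r^{1/4}$, and let $\Lambda$ be the remaining set. By (4.2), $\sum_{\lambda\ne\lambda'}E_r(\lambda-\lambda')$ has mean at most $Ch^2\sqrt r$. So the expected number of deletions is at most $Chr^{1/4}$.

Since $r^{1/4}\log r\to0$, we obtain, uniformly for $\lambda\in\Lambda$ and $|z|\le1$,
$$\frac1h\sum_{\lambda'\in\Lambda\setminus\{\lambda\}}\log\frac{|z-\lambda'|}{|\lambda-\lambda'|}\le U_n(z)-U_n(\lambda)+o_p(1).$$
With probability tending to 1, $h<\#\Lambda\le2h$. A normalized polynomial satisfies $|p(R\lambda)|\le\sqrt n$ on $\Lambda$. Lagrange's formula then gives
$$|p(Rz)|\le2h\sqrt n\,\exp\{h[U_n(z)-\min U_n+o_p(1)]\}.$$
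We conclude by (4.1) and lemma 2.1 (iii). ■

**Lemma 4.2** *Suppose $\limsup T_n(h_n)\le\tau$, where $0<\tau<\infty$. Then $\|\Pi_ng\|_n\to0$ in probability for every $g$ orthogonal to $H_\tau$.*

**Proof** The norm $\|\Pi_ng\|_n$ increases with $h$, and $T_n(h+1)-T_n(h)\to0$ when $h=o(n)$. So we may assume that $T_n(h_n)\to\tau$.

We have $\mathbb E\|\Pi_ng\|_n^2\le\int|g|^2d\mu$. By lemma 2.2 (ii) and density, we may therefore assume that $g$ is orthogonal to $H_\sigma$, where $\sigma=\tau+3a$ and $a>0$. We use the cells and the polynomial $A$ associated with this $\sigma$. Put $R=b_n(h)$ and $L=\delta R$, where $0<\delta\le\delta_0/2$.

*Step 1: cells with too few observations.* Call a noncentral cell $J\subset[-L,L]$ *bad* if $\mu_n(J)<\mu(J)/2$. Let $B$ be the set of midpoints of the bad cells. By Chebyshev's inequality and (2.2), the cell with midpoint $\xi$ is bad with probability at most
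$$\frac4{n\mu(J)}\le C(|\xi|/R)^{1+\gamma}.$$
Consequently $\mathbb E\sum_{\xi\in B}\xi^{-2}\le C\delta^{1+\gamma}/L$, where $C$ does not depend on $\delta$.

Let $\Omega_n$ be the event that $\sum_{\xi\in B}\xi^{-2}\le a/L$ and that the conclusion of lemma 4.1 holds with $\eta=a\delta/8$. Then
$$\liminf P(\Omega_n)\ge1-C\delta^{1+\gamma}/a.\tag{4.3}$$
On $\Omega_n$, define
$$D_n(z)=e^{-2az^2/L}\prod_{\xi\in B}(1-z/\xi)e^{z/\xi}.$$
The inequality $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$ gives
$$\log|D_n(x+iy)|\le\frac a{2L}(5y^2-3x^2).\tag{4.4}$$
Also $D_n\to1$ locally uniformly, because $\sum_{\xi\in B}\xi^{-2}\to0$.

*Step 2: a bound independent of $n$.* Let $p$ be normalized, let $\epsilon\in(0,1]$, and put $G=p\,m_\epsilon AD_n$. Consider the rectangle $|x|\le L$, $|y|\le L/2$. On $\Omega_n$ and for large $n$, we have there
$$\log|pA|\le(\tau+a)|y|+aL/4.$$
With (2.3) and (4.4), this gives $|G|\le e^{(\sigma+\epsilon)|y|}$ on the boundary of the rectangle. It also gives $|G(x)|\le1$ for real $x$ with $L/2\le|x|\le L$.

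Let $M=\max(1,\max_{[-L,L]}|G|)$. Apply the maximum principle to $G(z)e^{\pm i(\sigma+\epsilon)z}$ in the upper and lower halves of the rectangle. We obtain
$$|G(x+iy)|\le Me^{(\sigma+\epsilon)|y|}\tag{4.5}$$
throughout the rectangle. Hence $|G'|\le Me^{\sigma+1}$ on $[-L+1,L-1]$.

Every central or bad cell contains a zero of $G$. Every other cell $J\subset[-L,L]$ contains an observation $x$ with $|p(x)|\le1/\mu_n(J)\le2/\mu(J)$. By (2.3) and (4.4), $|G(x)|\le C_1$ at this observation, where $C_1$ does not depend on $n$, $p$ or $J$.

If $M>1$, the maximum is attained in $[-L/2,L/2]$, and so $M\le C_1+M/2$. Thus $M\le\max(1,2C_1)$.

*Step 3: passage to the limit.* Choose continuous compactly supported functions $g_j\to g$ in $L^2(\mu)$. Fix a realization for which $\mu_n\to\mu$ weakly and $\|g-g_j\|_n\to\|g-g_j\|_{L^2(\mu)}$ for every $j$. Choose normalized $p_n$ with $\|\Pi_ng\|_n=\int g\bar p_n\,d\mu_n$.

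Take any subsequence along which $\Omega_n$ occurs. By (4.5) and the maximum principle, the $p_n$ are locally bounded. So a further subsequence converges locally uniformly to an entire function $\varphi$, and $\int|\varphi|^2d\mu\le1$.

The event $\Omega_n$ does not depend on $\epsilon$, so (4.5) shows that $\varphi$ is of class $\sigma$. By lemma 2.2 (ii), $\varphi\in H_\sigma$. Approximating $g$ by the $g_j$, we find
$$\int g\bar p_n\,d\mu_n\to\int g\bar\varphi\,d\mu=0.$$
Thus $1_{\Omega_n}\|\Pi_ng\|_n\to0$ a.s. Since $\delta$ is arbitrarily small, (4.3) completes the proof. ■

**Proof of theorem 4.1** (a) Sufficiency is theorem 3.1. Conversely, suppose that $h_n\le CN_n$ along a subsequence. Multiplying $w$ by a constant, we may assume that the density is at least $w(|x|)$.

By lemma 2.1 (iv), $T_n(\lceil CN_n\rceil)$ is bounded by some $\tau$. Lemmas 2.2 (i) and 4.2 give a bounded real $u\ne0$ such that
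$$\int u\,d\mu=0\quad\text{and}\quad\|\Pi_nu\|_n\to0\ \text{ in probability along the subsequence.}\tag{4.6}$$
So the orders are not complete.

(b) Take $R_n=b_n(h_n)$ in proposition 3.1. By lemma 2.1, the sum which appears in $t_n$ has mean
$$(1+o(1))\,[h_n-R_nT_n(h_n)]=O(R_n).$$
Its variance is at most its mean. Hence $t_n\to\tau$ in probability, and $\|g-\Pi_ng\|_n\to0$ for $g\in H_\tau$.

Now let $0<\lambda<1$. After increasing $x_0$, the density is at least $\lambda w(|x|)$. Replacing $w$ by $\lambda w$ changes $T_n(h)$ into
$$\int_0^h\frac{ds}{b_n(s/\lambda)}\le\lambda^{-1/\gamma}T_n(h).$$
By lemma 4.2, $\|\Pi_ng\|_n\to0$ whenever $g$ is orthogonal to some $H_\sigma$ with $\sigma>\tau$. By lemma 2.2 (ii), these functions are dense in the orthogonal complement of $H_\tau$. ■

For positive variables, the relevant tail is that of $\sqrt X$.

**Theorem 4.2** *Let $X\ge0$, and let $\tilde\mu$ be the symmetric law of $\pm\sqrt X$. Theorems 3.1 and 4.1 hold for the polynomials in $X$ with the following changes. The indices $N_n,\hat N_n$ are computed from $\sqrt X$. Hypotheses 1.1 and $T_n$ refer to $\tilde\mu$. The space $H_\tau$ is replaced by the closed span of the functions $\cos(t\sqrt x)$, $0\le t\le2\tau$.*

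**Proof** Apply the preceding proofs to the $2n$ points $\pm\sqrt{X_\ell}$ and the order $2h$. The projection of an even function is an even polynomial, that is, a polynomial of degree at most $h$ in $X$. Moreover $T_{2n}(2h)=2T_n(h)$. In lemma 2.2 (i), $u$ can be chosen even, because the indicator used there is even.

The points now form independent pairs. This changes the variance bounds by a factor at most 2. In lemma 4.1, opposite points add $O(h\sqrt r)$ to the mean of $\sum E_r(\lambda-\lambda')$, which is negligible. Nothing else changes. ■

## 5 Estimation

We begin with the conditional expectation and the functional dependence $Y=g(X)$.

**Theorem 5.1** *Suppose that $\Pi_n\to\Pi_H$ and $h_n/n\to0$ in probability, where $h_n$ may depend on $X_1,\dots,X_n$. Suppose $0<\operatorname{Var}Y<\infty$, and put $m(X)=\mathbb E\{Y|X\}$. Then, in probability,*
$$\|\Pi_nY-\Pi_Hm\|_n\to0,\qquad\sum_{i=1}^{h_n}(\hat\rho^n_{i,1})^2\to\frac{\operatorname{Var}\,(\Pi_Hm)(X)}{\operatorname{Var}Y}.$$
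*For complete orders, the last limit is 1 if and only if $Y$ is a.s. a function of $X$.*

**Proof** Let $v(X)=\operatorname{Var}(Y|X)$. The diagonal entries of $\Pi_n$ lie in $[0,1]$ and have sum at most $h+1$. So, for every $M$,
$$\mathbb E\{\|\Pi_n(Y-m)\|_n^2\mid X_1,\dots,X_n\}\le\frac{M(h+1)}n+\int_{v>M}v\,d\mu_n.$$
Letting $n$ and then $M$ tend to infinity gives the first assertion. The sum of squares is the ratio of the empirical variances of $\Pi_nY$ and $Y$, which gives the second. ■

With the rule given after theorem 3.1, this theorem applies with $H=L^2(\mu)$ to every law of $X$.

Now let $(X,Y)$ have a density $f$ with respect to $\mu\otimes\mu'$. The estimator of [5] and its squared distance to 1 are
$$\hat f^n(x,y)=1+\sum_{i=1}^h\sum_{j=1}^k\hat\rho^n_{i,j}P_i^n(x)Q_j^n(y),\qquad\Phi_n=\sum_{i=1}^h\sum_{j=1}^k(\hat\rho^n_{i,j})^2=\|\hat f^n-1\|_{n,n}^2.$$
Here $\|\cdot\|_{n,n}$ is the root mean square of an $n\times n$ array. For a function, it is the norm of $L^2(\mu_n\otimes\mu'_n)$.

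The empirical polynomials cannot be replaced by fixed ones. So we condition on the two marginal samples and study their pairing. The next proof uses coupling along an alternating path, a known way of bounding correlations in random matchings (cf [1], [7]).

**Lemma 5.1** *Let $1/K\le f_{i,j}\le K$. Let $\pi$ be a permutation of $\{1,\dots,n\}$ with probability proportional to $\prod_if_{i,\pi(i)}$. For $e=(i,j)$, let $I_e$ be the indicator of $\pi(i)=j$. Then*
$$K^{-4}\le n\,\mathbb EI_e\le K^4,\qquad\sum_{e'}|\operatorname{Cov}(I_e,I_{e'})|\le C_K/n.$$

**Proof** Exchanging two columns changes the weight of a permutation by a factor at most $K^4$. This proves the first assertion.

Condition once on $\pi(i)=j$ and once on $\pi(i)=j'\neq j$. The two remaining matching problems have the same rows, and the same columns except one. In each problem, draw the partner of the exceptional column. By the first assertion, the two draws can be made equal with probability at least $K^{-4}$.

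If they are equal, the remaining problems are identical, and we complete them identically. Otherwise they differ by exactly one row, and we repeat with rows and columns exchanged. The expected number of steps is at most $K^4$. So the two matchings differ on average by at most $2+2K^4$ pairs.

Averaging over $j'$ gives $\sum_{e'}|\mathbb E\{I_{e'}|I_e=1\}-\mathbb EI_{e'}|\le2+2K^4$. It remains to multiply by $\mathbb EI_e$. ■

**Proposition 5.1** *Suppose $1/K\le f\le K$. For arbitrary margins and orders,*
$$\mathbb E\,\|\hat f^n-(\Pi_n\otimes\Pi'_n)f\|_{n,n}^2\le C_K\Big(\frac{hk}n+\frac1{\sqrt n}\Big).$$

**Proof** List the $Y_\ell$ in an independent uniform random order as $y_1,\dots,y_n$, so that $Y_i=y_{\pi(i)}$. Given the $X_i$ and the $y_j$, the law of $\pi$ is that of lemma 5.1, with $f_{i,j}=f(X_i,y_j)$. We work conditionally and put $W_{i,j}=n\,\mathbb EI_{(i,j)}$. The rows and columns of $W$ have mean 1.

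Each empirical coefficient is a linear form in the $I_e$, whose vector of coefficients has Euclidean norm at most 1. By lemma 5.1, its variance is at most $C/n$. Its mean is the corresponding coefficient of $W$. Therefore
$$\mathbb E\,\|\hat f^n-(\Pi_n\otimes\Pi_n')W\|_{n,n}^2\le Chk/n.$$

It remains to compare $W$ with $f$. Put $r_{i,j}=W_{i,j}/f_{i,j}$. For $i\ne i'$ and $j\ne j'$, the quotient
$$\frac{\mathbb E\{I_{(i,j)}I_{(i',j')}\}}{f_{i,j}f_{i',j'}}$$
is unchanged when $j$ and $j'$ are exchanged. By lemma 5.1, the average of $|r_{i,j}r_{i',j'}-r_{i,j'}r_{i',j}|$ over all four indices is thus at most $C/n$.

Fix $(i',j')$ for which the average over $(i,j)$ is at most $C/n$. The numbers $a_i=\log r_{i,j'}$ and $b_j=\log(r_{i',j}/r_{i',j'})$ are bounded, and the average of $|\log r_{i,j}-a_i-b_j|$ is at most $C/n$. Hence
$$c\|W-f\|_{n,n}^2\le\frac1{n^2}\sum_{i,j}(W_{i,j}-f_{i,j})\log r_{i,j}\le\frac Cn+\frac Cn\sum_i\Big|1-\frac1n\sum_jf_{i,j}\Big|+\frac Cn\sum_j\Big|1-\frac1n\sum_if_{i,j}\Big|.$$
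Both partial integrals of $f$ equal 1, so the right side has unconditional mean $O(n^{-1/2})$. ■

**Theorem 5.2** *Suppose that $1/K\le f\le K$, $h_nk_n=o(n)$, $\Pi_n\to\Pi_H$ and $\Pi'_n\to\Pi_{H'}$. Put $f^*=(\Pi_H\otimes\Pi_{H'})f$. Then, in probability,*
$$\|\hat f^n-f^*\|_{n,n}\to0,\qquad\Phi_n\to\int(f^*-1)^2\,d(\mu\otimes\mu').$$
*Moreover, the ordered singular values of $(\hat\rho^n_{i,j})_{1\le i\le h,\,1\le j\le k}$, completed by zeros, converge in probability in $\ell^2$ to those of the kernel $f^*-1$. For complete orders, $f^*=f$, and these limits are the canonical correlations of $(X,Y)$.*

**Proof** For every $\psi\in L^2(\mu\otimes\mu')$, we have $\mathbb E\|\psi\|_{n,n}^2\le(1+K/n)\int|\psi|^2d(\mu\otimes\mu')$. Approximate $f$ by finite sums of products $g(x)g'(y)$. The hypotheses then give $\|(\Pi_n\otimes\Pi'_n)f-f^*\|_{n,n}\to0$, and proposition 5.1 gives the first assertion.

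For a kernel of finite rank, the singular values computed with $\mu_n$ and $\mu'_n$ converge by the law of large numbers. The $\ell^2$ distance between two ordered sequences of singular values is at most the Hilbert–Schmidt distance between the kernels. Approximating $f^*-1$ by kernels of finite rank gives the other assertions. ■

## 6 Hilbertian independence test

The Hilbertian statistic of [5] is $n\Phi_n$.

**Notations 6.1** *We say that the orders $(h_n,k_n)$ are separating for $(\mu,\mu')$ if two conditions hold. Under independence, $\Phi_n\to0$ in probability. Under every other joint law with these margins, there is $c>0$ such that $P(\Phi_n>c)\to1$.*

**Theorem 6.1** *For arbitrary margins, the orders are separating if*
$$h_n/N_n\to\infty,\qquad k_n/N'_n\to\infty,\qquad h_nk_n/n\to0.\tag{6.1}$$
*If both margins have regular heavy tails, (6.1) is also necessary. In that case, separating orders exist if and only if $N_nN'_n=o(n)$.*

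**Proof** Let $U$ and $V$ be the matrices $\Pi_n$ and $\Pi'_n$ minus the projection onto the constants. Let $r\le h$ and $r'\le k$ be their ranks. Then $\Phi_n=\operatorname{tr}(UV)\ge\|UV\|^2$.

Under independence, given the two unordered marginal samples, the pairing is uniform. So the conditional mean of $\Phi_n$ is
$$M_n=rr'/(n-1)\le hk/(n-1).\tag{6.2}$$

Suppose (6.1). By (6.2), $\Phi_n\to0$ under independence. Under any other law, there are centered functions $g(X)$ and $g'(Y)$ with variance 1 and correlation $\rho>0$. By theorem 3.1, the scalar product of $Ug$ and $Vg'$ tends to $\rho$. Therefore
$$\|UV\|\ge\rho-o_p(1),\tag{6.3}$$
and the orders are separating.

Conversely, suppose that both margins have regular heavy tails and that the orders are separating. We first bound the conditional second moment of $\Phi_n$ under independence.

Consider the sum of $U_{i,j}U_{i',j'}$ over the indices satisfying a prescribed set of equalities. It vanishes if one of the four indices is left free, because the rows of $U$ have sum 0. The remaining sums equal $r^2$, $r$, or $\sum_iU_{i,i}^2\le r$. By inclusion and exclusion, the sum over an exact pattern of equalities is $O(r^2)$. It is at most $r$ when all four indices coincide.

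The same bounds hold for $V$. A pattern with $s$ distinct indices contributes the product of its two sums, divided by $n(n-1)\cdots(n-s+1)$. So the conditional second moment is at most $M_n+CM_n^2$. By the Paley–Zygmund inequality, conditionally,
$$P(\Phi_n\ge M_n/2)\ge\frac{M_n}{4(1+CM_n)}.$$
Each sample eventually has at least $cn$ distinct values. If $hk/n$ stayed away from 0 along a subsequence, so would $M_n$, and $\Phi_n$ would not tend to 0. Hence $hk=o(n)$.

Finally, suppose that $h_n/N_n$ is bounded along a subsequence. Take $u$ as in (4.6), and take a nonzero real centered function $v$ of $Y$. We may assume $|u|,|v|\le1/2$. The density $f(x,y)=1+u(x)v(y)$ defines a dependent law with margins $\mu,\mu'$. By proposition 5.1,
$$\sqrt{\Phi_n}\le\|\Pi_nu\|_n+o_p(1)\to0$$
along the subsequence, which is a contradiction. The argument for $k_n$ is the same. ■

For a positive margin, the same proof applies with the index and the hypotheses of theorem 4.2.

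By (6.2), the test which rejects when $\Phi_n>hk/(\epsilon(n-1))$ has level at most $\epsilon$, for all margins and all $n\ge2$. Under (6.1), it is consistent against every dependent law with the given margins. Orders satisfying (6.1) exist whenever $\mathbb E|X|^s$ and $\mathbb E|Y|^{1/s}$ are finite for some $s>0$. In particular, finite means are enough.

Under (6.1), the largest empirical canonical correlation $\|UV\|$ tends to 0 under independence. By (6.3), it tends to 1 whenever $g(X)=g'(Y)$ a.s. for a nonconstant variable $g(X)$.

The necessity in theorem 6.1 concerns $\Phi_n$ as a measure of dependence, in the sense of notations 6.1. It makes no claim about every possible calibration of a test based on $\Phi_n$.

## 7 Examples

### 7.1 Cauchy margins

For the standard Cauchy law, take $w(x)=1/(\pi x^2)$. Then $\Psi(b)=1/b$ and $b_n(s)=n/s$. For $h=o(n)$,
$$T_n(h)=\frac{h^2}{2n}.$$
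Since $\mathbb Ee^{itX}=e^{-|t|}$, the projection of $e^{itx}$ onto $H_\tau$ is $e^{-(t-\tau)}e^{i\tau x}$ for $t>\tau$. This gives the example of the introduction. It also shows that $\Pi_{H_\tau}$ tends strongly to the projection onto the constants as $\tau\to0$. Using monotonicity in $h$ for the first line, we obtain three regimes.

| Order | Limit space |
|---|---|
| $h_n=o(\sqrt n)$ | the constants |
| $h_n\sim\sqrt{2\tau n}$ | $H_\tau$ |
| $h_n/\sqrt n\to\infty$ | $L^2(\mu)$ |

In particular, take two Cauchy margins and $h_n,k_n=o(\sqrt n)$. Then $\Phi_n\to0$ for every dependence density which is bounded above and away from 0.

### 7.2 Power tails

Suppose that the density is equivalent to $\frac12c\alpha|x|^{-1-\alpha}$ at $\pm\infty$. This covers the Student laws and the symmetric non-Gaussian stable laws. Then $N_n\sim(cn)^{1/(1+\alpha)}$ and, for $h=o(n)$,
$$T_n(h)=\frac\alpha{1+\alpha}\left(\frac{\Gamma((1+\alpha)/2)}{\sqrt\pi\,\Gamma(1+\alpha/2)\,cn}\right)^{1/\alpha}h^{1+1/\alpha}.$$
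For two such margins, with indices $\alpha$ and $\beta$, separating orders exist exactly when $(1+\alpha)^{-1}+(1+\beta)^{-1}<1$. This is the condition $\alpha\beta>1$. It is unchanged if the densities are only comparable to these powers on both sides.

### 7.3 Positive variables

Theorem 4.2 applies to the following laws. In each case, the orders are complete if and only if their ratio to the critical order tends to infinity.

| Law of $X$ | Critical order |
|---|---|
| Pareto with index $\alpha$ | $n^{1/(1+2\alpha)}$ |
| Standard lognormal | $\exp\sqrt{(\log n)/2}$ |
| $P(X>x)=e^{-x^\beta}$, $0<\beta<1/2$ | $(\log n)^{1/(2\beta)}$ |

The lognormal law has all its moments, and its orthonormal polynomials are not a basis. Its empirical polynomials nevertheless become complete at orders smaller than every positive power of $n$.
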